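# Robust nonparametric inference for multivariate location: one rate-optimal functional for all monotone neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence regions and tests for the location of an unknown distribution on $\mathbb R^d$ when the data come from a neighborhood of it. Neither symmetry nor moments are assumed, so the location functional must itself be chosen. We construct one affine equivariant functional that is, up to a constant factor, the most stable of all translation equivariant Borel functionals, simultaneously for every system of neighborhoods preserved by randomization. Stability is measured in the worst case over distributions whose projections satisfy upper and lower quantile bounds. The factor depends on those bounds, but not on the dimension or the neighborhood. The optimal modulus is an explicit quantity $\Delta_d$, which passes from total variation at $d=1$ to the order of Hellinger distance as $d\to\infty$. At a fixed confidence level of at least $3/4$, for neighborhoods whose one-dimensional size is bounded away from one and for $n\ge Cd$, we obtain confidence regions with finite-sample coverage and minimax order of diameter. For the $(c_1,c_2,\gamma)$-neighborhood, gap and contamination are interchangeable on the line but can have different orders of cost in high dimension.

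*AMS subject classifications:* Primary 62G35; Secondary 62G15, 62H12

*Key words:* Affine equivariance, breakdown point, $(c_1,c_2,\gamma)$-neighborhood, comparison of experiments, location functional, robust nonparametric confidence region, special capacity.

## 1 Introduction

In robust nonparametric inference the target is a feature of an unknown distribution $F^\circ$, while the observations follow another distribution near $F^\circ$. Yohai and Zamar (2004) treated the univariate median under $\varepsilon$-contamination, and Ando, Kakiuchi and Kimura (2009) extended their results to $(c,\gamma)$-neighborhoods. Kakiuchi and Kimura (2012) introduced the $(c_1,c_2,\gamma)$-neighborhood, which combines a bounded distortion of the density, called the gap, with arbitrary contamination. Put
$$a=1-\gamma-c_1,\qquad b=c_2-1+\gamma,\qquad g=\min(a,b).$$
Their modified sign interval depends on the neighborhood only through $\lambda=g+\gamma$. It is asymptotically shortest at uncontaminated data among robust intervals with convergent endpoints, and its length breakdown point is $(1-\lambda)/2$. They also argued that gap and contamination should be distinguished, although their interval does not distinguish them.

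We ask what replaces the median and the number $\lambda$ in $\mathbb R^d$. Since there is no canonical multivariate median, we optimize over the functional as well as the confidence region, in the spirit of Bickel and Lehmann (1975).

Most dimension-free results fix the target through a model. Tukey's median has bias of order $\varepsilon$ at suitable symmetric distributions (Chen, Gao and Ren, 2018; Zhu, Jiao and Steinhardt, 2020). A mean can be recovered to order $\sqrt\varepsilon$ under a covariance bound (Steinhardt, Charikar and Valiant, 2018). Recent papers treat bounded density distortions of a normal model (Verchand et al., 2026; Diakonikolas, Kane and Pittas, 2026) and adaptation to an unknown amount of contamination (Diakonikolas et al., 2026; Ma et al., 2026). These works do not optimize over the target.

Among results on functionals, Davies (1998) constructed smooth high-breakdown functionals on the line. For $d\ge2$, no affine equivariant location functional is weakly continuous at all distributions (see Dudley, 2006). Chen and Cherapanamjeri (2023) showed that affine equivariance has a dimension-dependent cost when only second moments are assumed. The closest lower bound known to us is that of Iverson et al. (2026), on the sensitivity of an accurate estimator of a normal mean to the replacement of observations.

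Our main result determines the optimal modulus for every pair of distributions. We construct an affine equivariant functional $T$ satisfying
$$\|T(F)-T(G)\|\lesssim\Delta_d(F,G)$$
whenever $F$ and $G$ obey common quantile bounds (Theorem 3.1). Conversely, given any pair $(P,Q)$ and any translation equivariant Borel functional, some randomization of $(P,Q)$ obeys fixed quantile bounds and moves that functional by a constant multiple of $\Delta_d(P,Q)$ (Theorem 3.2). The competitor may be designed for the given pair. The lower bound applies even when the neighborhood permits only small reweightings and no outliers.

These results determine the minimax order of the diameter of robust nonparametric confidence regions (Theorems 4.1 and 4.2). Suppose that $\gamma<1/2$, $c_2<2(1-\gamma)$, $\lambda$ is bounded away from one, and $n\ge Cd$. At fixed confidence level and fixed quantile bounds, the order is
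$$\min\{\sqrt d\,g,\sqrt{ab}\}+\min\{\sqrt d\,\gamma,\sqrt\gamma\}+\sqrt{d/n}.\tag{1.1}$$
For $d=1$ the first two terms add up to $\lambda$. For large $d$ they add up to $\sqrt{ab}+\sqrt\gamma$.

Our optimality is a worst-case statement, so it does not exclude better behavior at particular distributions, such as symmetric ones. We do not claim sharp constants or an efficient algorithm.

Section 2 introduces the neighborhoods and their sizes. Section 3 constructs the functional and states its optimality. Confidence regions and tests are treated in Sections 4 and 5. The proofs are in Section 6.

## 2 Monotone neighborhoods and their sizes

Let $\mathcal M$ be the set of Borel probability measures on $\mathbb R^d$, with the weak topology. For finite measures, $\|F-G\|_1$ is the $\mathcal L_1$ distance between their densities and $H(F,G)$ is the $\mathcal L_2$ distance between the square roots of their densities. We write $(F,G)\preceq(P,Q)$ if one Markov kernel maps $P$ to $F$ and $Q$ to $G$.

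**Definition 2.1** A system of neighborhoods $\mathcal P(F)\ni F$, $F\in\mathcal M$, is *monotone* if $Q\in\mathcal P(P)$ and $(F,G)\preceq(P,Q)$ imply $G\in\mathcal P(F)$.

Balls of an $f$-divergence are monotone. So are the special capacity neighborhoods
$$\{G: G(A)\le h(F(A))\text{ for all Borel }A\}$$
with concave $h$ (Bednarski, 1981). Indeed, integration over level sets and Jensen's inequality give $\int\phi\,dG\le h(\int\phi\,dF)$ for $0\le\phi\le1$. This class includes
$$\mathcal P_{c_1,c_2,\gamma}(F)=\{G:c_1F(A)\le G(A)\le c_2F(A)+\gamma\text{ for all Borel }A\},$$
where $0\le c_1\le1-\gamma\le c_2$.

**Definition 2.2** For $F,G\in\mathcal M$, let
$$\Delta_d(F,G)=\sup\Big\{\int\phi\,d(G-F):\ |\phi|\le\sqrt d,\ \int\phi^2\,d\frac{F+G}{2}\le1\Big\}.$$
The *$d$-dimensional size* of $\mathcal P$ is
$$\Lambda_d=\sup\{\Delta_d(F,G):G\in\mathcal P(F)\}.$$
Its *one-dimensional size* is
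$$\lambda=\sup\Big\{1-2\int\phi\,dG:\ G\in\mathcal P(F),\ 0\le\phi\le1,\ \int\phi\,dF\ge\tfrac12\Big\}.$$

We have
$$\|F-G\|_1\le\Delta_d(F,G)\le\min\{\sqrt d\,\|F-G\|_1,\ 2H(F,G)\}.$$
Without the constraint $|\phi|\le\sqrt d$, the supremum lies between $\sqrt2H$ and $2H$. The number $\sqrt d$ is familiar as the lower bound for self-standardized gross-error sensitivity (Hampel et al., 1986). For $\mathcal P_{c_1,c_2,\gamma}$, the size $\lambda$ equals the number $g+\gamma$ of Kakiuchi and Kimura.

**Lemma 2.1** *Suppose that $\gamma<1/2$ and $c_2<2(1-\gamma)$, and put*
$$\Gamma_d=\min\{\sqrt d\,g,\sqrt{ab}\}+\min\{\sqrt d\,\gamma,\sqrt\gamma\}.$$
*Then $\mathcal P_{c_1,c_2,\gamma}$ satisfies $\Gamma_d/4\le\Lambda_d\le2\Gamma_d$.*

**Example 2.1** Let $0<\varepsilon<1/2$. The following neighborhoods all have $\lambda=\varepsilon$, and hence the same univariate sign interval.

| Neighborhood | $(c_1,c_2,\gamma)$ | Order of $\Lambda_d$ |
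|---|---|---|
| Contamination | $(0,1-\varepsilon,\varepsilon)$ | $\min(\sqrt d\,\varepsilon,\sqrt\varepsilon)$ |
| Balanced gap | $(1-\varepsilon,1+\varepsilon,0)$ | $\varepsilon$ |
| Unbalanced gap | $(1-\varepsilon,1+\sqrt\varepsilon,0)$ | $\min(\sqrt d\,\varepsilon,\varepsilon^{3/4})$ |

## 3 A most stable location functional

Fix $0<\eta\le1/10$. From now on, $c$ and $C$ denote positive constants that depend only on $\eta$ and may change from line to line.

**Definition 3.1** A *frame* is a triple $E=(z,S,L)$, where $z\in\mathbb R^d$, $S$ is positive definite and $L\ge1$. The *defect* $e(F;E)$ of a finite measure $F$ is the supremum of $F(A)$ over the sets
$$A=\{x:|v^\top(x-z)|>L\}\quad\text{and}\quad A=\{x:|v^\top x-y|<1\},$$
where $v^\top Sv=1$ and $y\in\mathbb R$. We write $\|x\|_S=(x^\top S^{-1}x)^{1/2}$.

A small defect means that every standardized projection is neither too dispersed nor too concentrated. Every absolutely continuous distribution has frames of arbitrarily small defect. Nondegenerate normal, elliptical Cauchy and log-concave distributions have frames of defect at most $\eta$ with $L$ depending only on $\eta$.

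The domain of our functional is
$$\mathcal M_\eta=\{F\in\mathcal M:e(F;E)\le\tfrac12-\eta\text{ for some frame }E\}.$$

### 3.1 Construction

Put $\delta=\eta/10$ and $e_t(F)=\inf_{z,S}e(F;(z,S,t))$. Let $D(F,G)$ be the supremum of $|F(A)-G(A)|$ over all sets $A=\{x:v^\top x\in J\}$, with $J$ an interval, and their complements. Both $D$ and $e_t$ are affine invariant, and $|e_t(F)-e_t(G)|\le D(F,G)$.

*First stage.* Let $\nu$ dominate $F$ and put $f=\sqrt{dF/d\nu}$. For a frame $E=(z,S,t)$, define two subsets of the unit ball of $\mathcal L_2(\nu)$:
$$\mathcal U_E=\{p:e(p^2\nu;E)\le\tfrac12-\delta\},\qquad
\mathcal V_E=\Big\{q:\int(x-z)(x-z)^\top q^2d\nu\le65^2t^2S\Big\}.$$
Matrices are ordered by positive semidefiniteness. Let $\mathcal C_t$ be the closed convex hull of the union of $\mathcal U_E\times\mathcal V_E$ over $z$ and $S$. With $K=50/\delta^2$, let $(\bar p,\bar q)$ be the point of $\mathcal C_t$ nearest to $(Kf,f)$. Define
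$$B_t(F)=\int x\,\bar q^2d\nu\Big/\int\bar q^2d\nu.$$
This is a convexified form of minimum Hellinger distance estimation (Beran, 1977). Convexification makes the projection unique and Lipschitz.

*Second stage.* Let $\chi$ equal one on $(-\infty,\frac12-5\delta]$ and zero on $[\frac12-3\delta,\infty)$, and be linear in between. Put
$$w_0(F)=\chi(e_1(F)),\qquad w_j(F)=\chi(e_{2^j}(F))-\chi(e_{2^{j-1}}(F))\quad(j\ge1),$$
$$T_0(F)=\sum_{j:\,w_j(F)>0}w_j(F)B_{2^j}(F).$$

*Third stage.* For a finite measure $F$, let $\{(X_i,U_i)\}$ be a Poisson process on $\mathbb R^d\times(0,1)$ with intensity $mF\otimes\mathrm{Leb}$, and put
$$\widehat F=\frac3m\sum_iU_i^2\delta_{X_i}.$$
Here $\delta_x$ is a point mass, and $m$ is $d$ times a sufficiently large constant depending on $\eta$. Write $\mu^1=\mu/\mu(\mathbb R^d)$ and $\chi_0(s)=\min\{1,(2-s/\delta)_+\}$. We define
$$T(F)=\frac{\mathbb E[\chi_0(D(\widehat F,F))\,T_0(\widehat F^{\,1})]}{\mathbb E[\chi_0(D(\widehat F,F))]}.\tag{3.1}$$
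A product with a vanishing cutoff is read as zero.

Averaging over subsamples is a known source of stability (Breiman, 1996; Soloff, Barber and Willett, 2024). The weights $U_i^2$ let this average preserve the Hellinger Lipschitz property.

### 3.2 Stability and optimality

Let $G_n$ be the empirical distribution of $n$ independent observations from $G$. For $0<\alpha<1$, put
$$\varepsilon_n=\sqrt{d\log(2/\alpha)/n}.$$

**Theorem 3.1** *The functional $T$ is well defined, Borel and affine equivariant on $\mathcal M_\eta$. For every frame $E=(z,S,L)$ the following hold.*

*(i) If $e(F;E)$ and $e(G;E)$ are at most $\frac12-\eta$, then*
$$\|T(F)-z\|_S\le CL^2,\qquad\|T(F)-T(G)\|_S\le CL^2\Delta_d(F,G).$$

*(ii) If $e(G;E)\le\frac12-2\eta$ and $n\ge Cd\log(2/\alpha)$, then with probability at least $1-\alpha$,*
$$D(G_n,G)\le\eta\quad\text{and}\quad\|T(G_n)-T(G)\|_S\le CL^2\varepsilon_n.$$

By equivariance, $T(F)$ is the center of $F$ whenever $F\in\mathcal M_\eta$ is centrally symmetric. The construction does not use any neighborhood.

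**Theorem 3.2** *There are $c>0$ and $L_0\ge1$, depending only on $\eta$, with the following property. Let $T'$ be any translation equivariant Borel functional on the absolutely continuous distributions on $\mathbb R^d$, and let $P,Q\in\mathcal M$. Then there are absolutely continuous $F,G$ and a frame $E=(z,S,L_0)$ such that*
$$(F,G)\preceq(P,Q),\qquad e(F;E)\le\eta,\qquad e(G;E)\le\eta,$$
*and*
$$\|T'(F)-T'(G)\|_S\ge c\,\Delta_d(P,Q).$$

Thus, for every monotone system, the smallest worst-case bias over pairs with a common frame of defect at most $\eta$ and fixed $L\ge L_0$ has order $\Lambda_d$. The same $T$ attains this order for all systems.

## 4 Robust nonparametric confidence regions

Let $\mathcal P$ be a monotone system, called the design system. We assume:

(C1) The unknown target distribution $F^\circ$ is absolutely continuous.

(C2) The one-dimensional size of $\mathcal P$ satisfies $\lambda\le1-10\eta$.

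### 4.1 The robust confidence region

**Definition 4.1** A region $\mathcal R_n$ has *nonparametric $\mathcal P$-robust coverage $1-\alpha$ for $T'$* if
$$\mathbb P_G\{T'(F^\circ)\in\mathcal R_n\}\ge1-\alpha$$
for every $F^\circ$ satisfying (C1) and every $G\in\mathcal P(F^\circ)$.

Call a frame $E$ *accepted* if $e(G_n;E)\le(1-\lambda)/2-3\eta$. For a sufficiently large $C_*=C_*(\eta)$, put
$$\mathcal R_n=\bigcap_{(z,S,L)\text{ accepted}}\{\theta:\|\theta-T(G_n)\|_S\le C_*L^3(\Lambda_d+\varepsilon_n)\}.\tag{4.1}$$
If no frame is accepted, let $\mathcal R_n=\mathbb R^d$. The region is convex and affine equivariant, and requires no prior knowledge of a frame.

**Theorem 4.1** *Assume (C1), (C2) and $n\ge Cd\log(2/\alpha)$.*

*(i) The region (4.1) has nonparametric $\mathcal P$-robust coverage $1-\alpha$ for $T$.*

*(ii) Let $G$ be any data distribution with $e(G;(z,S,L))\le(1-\lambda)/2-4\eta$. With probability at least $1-\alpha$, the diameter of $\mathcal R_n$ in $\|\cdot\|_S$ is at most $2C_*L^3(\Lambda_d+\varepsilon_n)$.*

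### 4.2 Robustness and efficiency of the region

As in the univariate theory, the real neighborhood may differ from the design neighborhood. If $G\in\mathcal P_{\tilde c_1,\tilde c_2,\tilde\gamma}(F^\circ)$, then
$$e(G;E)\le\tilde c_2\,e(F^\circ;E)+\tilde\gamma.$$
For each $F^\circ$, Theorem 4.1(ii) therefore gives a finite diameter bound, uniform over the real neighborhood, whenever $\tilde\gamma<(1-\lambda)/2-4\eta$. The univariate length breakdown point is thus retained in every dimension, up to the chosen margin $4\eta$.

The next theorem shows that neither another region nor another definition of location improves the order of the diameter, even at uncontaminated data.

**Theorem 4.2** *Let $\alpha\le1/4$, and let $T'$ and $L_0$ be as in Theorem 3.2. Suppose that $\mathcal R'_n$ has nonparametric $\mathcal P$-robust coverage $1-\alpha$ for $T'$. Suppose also that*
$$\mathbb P_G\{\operatorname{diam}_S\mathcal R'_n\le w\}\ge1-\alpha$$
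*for every absolutely continuous $G$ and every frame with $e(G;(z,S,L_0))\le\eta$. Then*
$$w\ge c\big(\Lambda_d+\sqrt{d/n}\big).$$

Under (C2), Theorem 4.1(ii) applies to all these distributions. The two theorems and Lemma 2.1 give (1.1).

## 5 The robust nonparametric test

Consider $H_0:T(F^\circ)=\theta_0$. A test has *$\mathcal P$-robust level $\alpha$* if it rejects with probability at most $\alpha$ whenever $F^\circ$ satisfies (C1) and $H_0$, and $G\in\mathcal P(F^\circ)$. Let $\widetilde{\mathcal P}$ be a monotone real system with $d$-dimensional size $\widetilde\Lambda_d$.

**Theorem 5.1** *Assume (C1) and (C2).*

*(i) For $n\ge Cd\log(2/\alpha)$, the test that rejects when $\theta_0\notin\mathcal R_n$ has $\mathcal P$-robust level $\alpha$. Suppose that $G\in\widetilde{\mathcal P}(F^\circ)$ and that both distributions have defect at most $(1-\lambda)/2-4\eta$ in a frame $(z,S,L)$. Then the power at $G$ tends to one if*
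$$\|T(F^\circ)-\theta_0\|_S>CL^3(\Lambda_d+\widetilde\Lambda_d).$$

*(ii) Let $T'$ be as in Theorem 3.2. There are $F^\circ$ and $G\in\widetilde{\mathcal P}(F^\circ)$, both of defect at most $\eta$ in a frame $(z,S,L_0)$, such that*
$$\|T'(F^\circ)-\theta_0\|_S\ge c(\Lambda_d+\widetilde\Lambda_d),$$
*but every test of $T'(F^\circ)=\theta_0$ with $\mathcal P$-robust level $\alpha$ has power at most $\alpha$ at $G$, for every $n$.*

Thus the optimal worst-case consistency distance has order $\Lambda_d+\widetilde\Lambda_d$.

## 6 Proofs

We use two standard results.

**(B)** If $Q=(1+u)P$ and $G=(1+h)F$, then $(F,G)\preceq(P,Q)$ if and only if $\int(h-t)_+dF\le\int(u-t)_+dP$ for all real $t$ (Blackwell, 1953).

**(V)** Over a pointwise measurable class of sets of VC dimension $V\ge1$, the expected supremum of $|G_n(A)-G(A)|$ is at most $C\sqrt{V/n}$. The class defining $D$ is such a class, with $V\le Cd$. By McDiarmid's inequality, $D(G_n,G)\le C\varepsilon_n$ with probability at least $1-\alpha/2$.

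For (V), and for the Efron–Stein, McDiarmid, symmetrization and contraction inequalities, see Boucheron, Lugosi and Massart (2013).

### Proof of Lemma 2.1

By Theorem 3.1 of Kakiuchi and Kimura (2012), each $G\in\mathcal P_{c_1,c_2,\gamma}(F)$ can be written as $vF+\gamma W$, with $c_1\le v\le c_2$ and $W\in\mathcal M$. Hence
$$G-F=wF+\gamma(W-F),\qquad-a\le w\le b,\qquad\int w\,dF=0.$$
It follows that $\int|w|\,dF\le2g$ and $\int w^2dF\le ab$. Also $\gamma(W+F)\le G+F$. For $\phi$ as in Definition 2.2, the uniform bound and the Cauchy–Schwarz inequality give
$$\int\phi w\,dF\le\min(2\sqrt d\,g,\sqrt{2ab}),\qquad
\gamma\int\phi\,d(W-F)\le\min(2\sqrt d\,\gamma,2\sqrt\gamma).$$
This proves the upper bound.

For the lower bound, suppose that $g>0$ and put $g'=\max(a,b)\le1$. Choose $F$ and $A$ with $F(A)=p=g/(a+b)$. Let $w=\pm g'$ on $A$ and $w=\mp g$ elsewhere, with signs chosen so that $-a\le w\le b$. Then $(1+w)F\in\mathcal P_{c_1,c_2,\gamma}(F)$. The function $\phi=\pm\min\{\sqrt d,(2p)^{-1/2}\}1_A$ gives
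$$\Lambda_d\ge\tfrac12\min(\sqrt d\,g,\sqrt{ab}).$$
The same construction with $(\gamma,1)$ in place of $(a,b)$ is a $\gamma$-contamination of $F$. It gives $\Lambda_d\ge\frac12\min(\sqrt d\,\gamma,\sqrt\gamma)$. $\square$

### Proof of Theorem 3.1

We need four lemmas.

**Lemma 6.1** *If $F\in\mathcal M$ has defect less than $1/2$ in both $(0,I,L)$ and $(z,S,t)$, then $S\le L^2I$ and $|z|\le2Lt$.*

*Proof.* Project onto a unit vector $v$ and put $s=(v^\top Sv)^{1/2}$. The interval $[-L,L]$ has mass greater than $1/2$, whereas $(-s,s)$ has mass less than $1/2$. Thus $s\le L$. The interval $[v^\top z-ts,v^\top z+ts]$ also has mass greater than $1/2$, so it meets $[-L,L]$. $\square$

The next lemma uses the duality argument behind the bounded-covariance cores of Steinhardt, Charikar and Valiant (2018).

**Lemma 6.2** *If $F\in\mathcal M$ satisfies $F(|v^\top x|>1)\le1/2$ for all unit $v$, there is a measure $F_0\le F$ of mass at least $1/4$ with $\int xx^\top dF_0\le65^2I$.*

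*Proof.* Let $\Sigma\ge0$ have trace one. Take independent $X\sim F$ and $Z\sim N(0,\Sigma)$. Then
$$\mathbb P(|Z^\top X|\le|Z|)\ge\tfrac12,\qquad\mathbb P(|Z|>4)\le\tfrac1{16}.$$
If $x^\top\Sigma x>64^2$, then $\mathbb P(|Z^\top x|\le4)\le1/16$. Therefore $F(x^\top\Sigma x\le64^2)\ge3/8$.

Consider the convex set of second moment matrices of boundedly supported measures $F_0\le F$ with mass at least $1/4$. For every $\Sigma$ as above, it contains a matrix $V$ with $\operatorname{tr}(\Sigma V)\le64^2$. If it missed the open convex set $\{V:V<65^2I\}$, separation would give such a $\Sigma$ with $\operatorname{tr}(\Sigma V)\ge65^2$ throughout the set. This is a contradiction. $\square$

**Lemma 6.3** *If $F,G\in\mathcal M$ have defect at most $\frac12-5\delta$ in $(0,I,L)$, then $T_0$ is well defined at both, and*
$$|T_0(F)|\le CL^2,\qquad|T_0(F)-T_0(G)|\le CL^2H(F,G).$$
*Moreover, $T_0$ is affine equivariant.*

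*Proof.* The generating set of $\mathcal C_t$ is stable under multiplication by an indicator function. Hence $(\bar p,\bar q)$ vanishes where $f=0$, and division by $f$ identifies it with the projection computed for $\nu=F$. Thus $B_t$ does not depend on $\nu$. An affine bijection permutes the frames with a given $t$, so the construction is affine equivariant.

Suppose that $e_t(F)<\frac12-\delta$. Then $(f,0)\in\mathcal C_t$. The linear functional
$$J(p,q)=\langle Kf-\bar p,p\rangle+\langle f-\bar q,q\rangle$$
attains its maximum $J^*$ over $\mathcal C_t$ at $(\bar p,\bar q)$. Call $(p,q)\in\mathcal U_E\times\mathcal V_E$ *active* if $J(p,q)\ge J^*-1/8$. In convex combinations converging to $(\bar p,\bar q)$, the weight of inactive pairs tends to zero. Since the pairs are bounded, $(\bar p,\bar q)$ belongs to the closed convex hull of the active pairs.

For an active pair with frame $E$,
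$$K\langle f,p\rangle+3\ge J(p,q)\ge J(f,0)-\tfrac18\ge K-\tfrac98.$$
Thus $\|f-p\|^2\le10/K$, and
$$\int|f^2-p^2|\,d\nu\le2\sqrt{10/K}<\delta.$$
Consequently $e(F;E)<1/2$. We use this fact twice.

First, Lemma 6.1 and the definition of $\mathcal V_E$ give
$$\int(v^\top x)^2q^2d\nu\le CL^2t^2\qquad(|v|=1).\tag{6.1}$$
This condition is convex in $q$, and it is closed by Fatou's lemma. It therefore holds for $\bar q$.

Second, apply Lemma 6.2 after the change of variables $x\mapsto S^{-1/2}(x-z)/t$. It gives $q_E\in\mathcal V_E$ with $0\le q_E\le f$ and $\langle f,q_E\rangle\ge1/4$. Since $J(p,q_E)\le J^*$,
$$\langle f-\bar q,q\rangle\ge\langle f-\bar q,q_E\rangle-\tfrac18\ge\tfrac18-\|\bar q\|.$$
Passing to the closed convex hull yields
$$\|\bar q\|\ge\langle f-\bar q,\bar q\rangle\ge\tfrac18-\|\bar q\|.$$
Hence $\|\bar q\|\ge1/16$. So $B_t(F)$ is defined, and $|B_t(F)|\le CLt$.

Suppose also that $e_t(G)<\frac12-\delta$, and use a common $\nu$. Projection onto a closed convex set is nonexpansive, so $\|\bar q_F-\bar q_G\|\le(K+1)H(F,G)$. Factoring $\bar q_F^2-\bar q_G^2$ and applying (6.1) and the Cauchy–Schwarz inequality gives
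$$|B_t(F)-B_t(G)|\le CLt\,H(F,G).\tag{6.2}$$

The weights $w_j$ are nonnegative, sum to one, vanish for $2^j\ge2L$, and are $C$-Lipschitz for $D$. This proves $|T_0(F)|\le CL^2$, and hence the Lipschitz bound when $H(F,G)>\delta$.

If $H(F,G)\le\delta$, then $D(F,G)\le H(F,G)\le\delta$. Thus (6.2) applies with $t=2^j$ whenever $w_j(F)$ or $w_j(G)$ is positive. It follows that
$$|T_0(F)-T_0(G)|\le\sum_{2^j<2L}CL2^jH(F,G)\le CL^2H(F,G).\qquad\square$$

**Lemma 6.4** *Let $\Psi$ be a bounded measurable map from finitely supported measures to a Euclidean space, with $|\Psi(\mu)-\Psi(\mu')|\le H(\mu,\mu')$. Put $\overline\Psi(F)=\mathbb E\Psi(\widehat F)$. For finite measures $F,G$,*
$$|\overline\Psi(F)-\overline\Psi(G)|\le\min\{2H(F,G),\sqrt m\,\|F-G\|_1\}.\tag{6.3}$$
*For $F,G\in\mathcal M$, the left side is at most $C\Delta_d(F,G)$. Also, $|\overline\Psi(G_n)-\overline\Psi(G)|\le C\varepsilon_n$ with probability at least $1-\alpha/2$.*

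*Proof.* Let $f_1,f_2$ be the densities of $F,G$ with respect to $\nu$. We couple through a common Poisson process, as in the Poisson functional representation of Li and El Gamal (2018). Let $\{(x_i,y_i)\}$ have intensity $m\nu\otimes\mathrm{Leb}$ on $\mathbb R^d\times(0,\infty)$. The measures
$$\frac3m\sum_i\big(1-y_i/f_j(x_i)\big)_+^2\,\delta_{x_i},\qquad j=1,2,$$
have the laws of $\widehat F$ and $\widehat G$. Merging coincident atoms cannot increase $H$. Therefore
$$\mathbb EH^2(\widehat F,\widehat G)
\le3\iint_0^\infty\big[(1-y/f_1)_+-(1-y/f_2)_+\big]^2dy\,d\nu
=\int\frac{(f_1-f_2)^2}{\max(f_1,f_2)}\,d\nu\le4H^2(F,G).$$

If $G\ge F$, we can instead obtain $\widehat G$ by adding an independent copy of $\widehat{G-F}$ to $\widehat F$. Adding an atom of mass $w$ changes $\Psi$ by at most $\sqrt w$. The expected total change is at most $\frac12\sqrt{3m}\,\|G-F\|_1$. Passing through $F\wedge G$ completes the proof of (6.3).

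For probabilities, write $F=(1-u)M$ and $G=(1+u)M$, where $M=(F+G)/2$. Duality between $\mathcal L_1+\mathcal L_2$ and $\mathcal L_\infty\cap\mathcal L_2$ gives
$$\tfrac12\Delta_d(F,G)=\inf_v\{\sqrt d\,\|u-v\|_{\mathcal L_1(M)}+\|v\|_{\mathcal L_2(M)}\}.$$
Truncation allows us to assume $|v|\le1$. Apply (6.3) along the chain $F,(1-v)M,(1+v)M,G$. The middle pair has Hellinger distance at most $\sqrt2\|v\|_{\mathcal L_2(M)}$. Since $m\le Cd$, we obtain the bound $C\Delta_d(F,G)$.

Finally, $\widehat{G_n}$ is formed by drawing a Poisson$(m)$ number of indices from $\{1,\dots,n\}$. Replacing each repeated draw by a fresh observation produces a copy of $\widehat G$. The expected number of repeats is at most $m^2/(2n)$, and each has mass at most $3/m$. Hence
$$|\mathbb E\overline\Psi(G_n)-\overline\Psi(G)|\le\sqrt{3m/n}.$$
By (6.3), changing one observation changes $\overline\Psi(G_n)$ by at most $2\sqrt m/n$. The Efron–Stein inequality bounds its total variance by $2m/n$. McDiarmid's inequality, applied to its distance from its mean, proves the last assertion. $\square$

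We now prove the theorem. The construction is affine equivariant, so we may take $E=(0,I,L)$.

Condition on the number of Poisson points and write $U_i^2=\int_0^11\{U_i^2>s\}\,ds$. Then (V) and the Poisson variance give $\mathbb ED(\widehat F,F)\le C\sqrt{d/m}$, with an absolute constant. We choose $m/d$ so that $\mathbb P\{D(\widehat F,F)\le\delta\}\ge1/2$ for every $F\in\mathcal M$. The denominator of (3.1) is then at least $1/2$.

If $D(\mu,F)\le2\delta$, the mass of $\mu$ is within $2\delta$ of one and $D(\mu^1,F)\le4\delta$. Lemma 6.3 therefore applies to $\mu^1$. Put
$$\Psi_F(\mu)=\chi_0(D(\mu,F))\big(1,L^{-2}T_0(\mu^1)\big).$$
This map is bounded by $C$. It is also $C$-Lipschitz for $H$. To see this, it suffices to consider pairs at Hellinger distance at most one for which at least one cutoff is positive. Their masses are bounded, so their cutoffs differ by at most $CH$. When both cutoffs are positive, normalization is $C$-Lipschitz for $H$, and Lemma 6.3 applies.

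If $G$ also has defect at most $\frac12-\eta$ in $E$, then $\sup_\mu|\Psi_F(\mu)-\Psi_G(\mu)|\le CD(F,G)$. Hence $|T(F)|\le CL^2$ and
$$|T(F)-T(G)|\le CL^2\big\{D(F,G)+|\overline{\Psi_F}(F)-\overline{\Psi_F}(G)|\big\}.\tag{6.4}$$
Lemma 6.4 and $D\le\Delta_d$ prove (i). For (ii), apply (6.4) to $(G,G_n)$ and use (V) and the last assertion of Lemma 6.4.

It remains to check measurability. For a fixed number of atoms, $e_t$ and $B_t$ are semialgebraic functions of their positions and masses, and so are Borel. The supremum defining $D$ can be restricted to a countable class. Thus (3.1) is Borel. $\square$

### Proof of Theorem 3.2

We construct a random distribution whose translations can be reproduced, in law, by reweighting its atoms. Equivariance forces a functional to respond to this reweighting, while stability limits its response to each atom. Opposing a Cramér–Rao type identity to a variance bound is also the idea of the variance obstruction of Iverson et al. (2026). Here atoms cannot be inserted or removed, and the permitted reweightings are dictated by an arbitrary pair $(P,Q)$.

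We may assume $P\ne Q$. Let $\omega$ be the supremum of $\|T'(F)-T'(G)\|_S$ over the pairs and frames allowed in the theorem, with $L_0$ chosen in Step 2. It suffices to show that $\omega\ge c\Delta_d(P,Q)$, and we may assume $\omega<\infty$.

**Step 1. Permitted changes.** Put $M=(P+Q)/2$ and write $Q=(1+u)M$. Let $r_\pm$ be the right-continuous decreasing rearrangement of $u_\pm$ under $M$, replaced on $[0,1/d)$ by its average there. Set $r_\pm(1)=0$.

For $\phi$ as in Definition 2.2, splitting the rearranged integral at $1/d$ gives $\int|\phi|u_\pm\,dM\le2\|r_\pm\|_2$. Exchanging $P$ and $Q$ if necessary, we may therefore take $r=r_+$ and assume
$$\kappa:=\|r\|_2\ge\Delta_d(P,Q)/8.$$
We have
$$r\le\min(1,\sqrt d\,\kappa),\qquad\varepsilon:=\int_0^1r=\int u_\pm\,dM\le\tfrac12.$$

Call $(F,G)$ a *move* if $(F,G)\preceq(M,Q)$. Resampling from $Q$ with probability $1/2$ shows that $(M,Q)\preceq(P,Q)$. Thus every move is a randomization of $(P,Q)$. It also satisfies $\sup_A|F(A)-G(A)|\le\varepsilon$.

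A pair of probabilities $(F,(1+h)F)$ is a move provided that
$$h\ge-\varepsilon,\qquad\int(h-t)_+dF\le\int_0^1(r-t)_+\quad(t\ge0).\tag{6.5}$$
Indeed, Jensen's inequality gives $\int(r-t)_+\le\int(u-t)_+dM$, which verifies (B) for $t\ge0$. For $s>0$,
$$\int(h+s)_+dF=s+\int(-h-s)_+dF\le s+(\varepsilon-s)_+\le\int(u+s)_+dM,$$
which verifies it for negative $t$. In particular, (6.5) holds when $|h|\le\varepsilon$.

**Step 2. Removing the frame restriction.** Let $N_s$ be the law of $se^WZ$, where $W$ is standard Laplace and $Z\sim N(0,I)$ is independent of $W$. The density ratio of $N_{s'}$ to $N_s$ lies between $e^{-|\log(s'/s)|}$ and $e^{|\log(s'/s)|}$. Thus $(F*N_s,F*N_{s'})$ is a move when $|\log(s'/s)|\le\varepsilon/2$.

Let $s(F)$ be the infimum of those $s\ge1$ for which some $z$ satisfies
$$\sup_{|v|=1}F(|v^\top(x-z)|>s)\le\frac\eta2\Big(1-\frac1s\Big).$$
Put $\mu_1(F)=\sup_{|v|=1}\int|v^\top x|\,dF$. Markov's inequality gives $s(F)\le2+4\mu_1(F)/\eta$. For a move $(F,G)$, the definition gives $|1/s(F)-1/s(G)|\le2\varepsilon/\eta$. With $s_*=\max(s(F),s(G))$, it follows that
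$$|\log s(F)-\log s(G)|\le2s_*\varepsilon/\eta.$$
We can therefore pass from $F*N_{s(F)}$ to $F*N_{s_*}$, then to $G*N_{s_*}$, and then to $G*N_{s(G)}$, in at most $Cs_*$ moves.

Each of these moves has a common frame $(z,\beta^2s^2I,L_0)$ of defect at most $\eta$. Here $s$ is its smaller scale, and $\beta,L_0$ depend only on $\eta$. To verify this, choose $\beta$ so that a projection of $N_1$ gives mass at most $\eta$ to every interval of length $2\beta$. This controls the narrow slabs. The distant sets are controlled by the definition of $s(F)$ and a quantile of the same projection. In the middle move, choose centers for $F$ and $G$ at scale $2s_*$. They are within $4s_*$ of each other, because $\varepsilon+\eta<1$ forces the corresponding slabs to meet. We also take $L_0$ large enough that normal laws have frames $(z,S,L_0)$ of defect at most $\eta$.

Define $T^*(F)=T'(F*N_{s(F)})$. This is a translation equivariant Borel functional on all of $\mathcal M$. For every move,
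$$|T^*(F)-T^*(G)|\le C\omega\{1+\mu_1(F)+\mu_1(G)\}^2.\tag{6.6}$$

**Step 3. Reweighting.** Write $F^v$ for the probability proportional to $e^vF$. Suppose that $R\ge1$ and
$$F(|v|>x)\le R\,\mathrm{Leb}(r>x)\qquad(x\ge0).\tag{6.7}$$
We claim that
$$|T^*(F^v)-T^*(F)|\le CR\omega\{1+\mu_1(F)\}^2.\tag{6.8}$$

Note that $|v|\le1$ almost everywhere. Let $N=\lceil2e^2R\rceil$. The chains $F^{jv_+/N}$ and $F^{v+jv_-/N}$, $0\le j\le N$, start at $F$ and $F^v$ and have the same endpoint. All their members have density at most $e^2$ with respect to $F$.

The successor of a member $F'$ has the form $(1+w-\int w\,dF')F'$, with $0\le w\le2|v|/N$. For $t\ge0$,
$$\int(w-t)_+dF'\le\frac{2e^2}{N}\int(|v|-t)_+dF\le\int_0^1(r-t)_+.$$
In particular, $\int w\,dF'\le\varepsilon$. Each link satisfies (6.5), and summing (6.6) proves (6.8).

**Step 4. Choosing a subspace.** Let $t_*$ be the largest $t\in(0,1]$ with $\int_0^tr^2\le\frac12\kappa^2\sqrt t$. It exists because $r$ is bounded. Moreover $t_*<1$, and equality holds there. Hence
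$$\int_{t_*}^tr^2\ge\tfrac12\kappa^2(\sqrt t-\sqrt{t_*})\qquad(t_*\le t\le1).$$
Put $\rho=r(t_*)$. Dividing by $t-t_*$ and letting $t\downarrow t_*$ gives $\rho^2\ge\kappa^2/(4\sqrt{t_*})$. Consequently
$$\int_0^t\min(r,\rho)^2\ge\tfrac14\kappa^2\sqrt t\qquad(t_*\le t\le1).\tag{6.9}$$
The integer $k=\lceil\rho^2/\kappa^2\rceil$ satisfies
$$1\le k\le d,\qquad\rho^2/\kappa^2\le k\le4\rho^2/\kappa^2.\tag{6.10}$$
We work in $\mathbb R^k\subset\mathbb R^d$. Note that $\mathrm{Leb}(r>x)\ge t_*$ for $x<\rho$.

**Step 5. A random translation family.** Let $f(x)=2^{-k}\exp(-\sum_{j\le k}|x_j|)$. Take a Poisson process $\{(x_i,y_i)\}$ with Lebesgue intensity on $\mathbb R^k\times(0,\infty)$. Number its points in increasing order of $\tau_i=y_i/f(x_i)$. The $\tau_i$ are the arrival times of a unit Poisson process. The $x_i$ are independent with density $f$, and are independent of the $\tau_i$.

Attach marks
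$$\xi_i=\sum_{j\ge0}2^{-j}\zeta_{ij},$$
where the $\zeta_{ij}$ are independent with density $q(s)=\cos^2(\pi s/2)$ on $[-1,1]$. Then $|\xi_i|\le2$. The score $\sigma=-q'/q$ has mean zero and variance $\pi^2$.

For $\theta\in\mathbb R^k$, put
$$\ell_i(\theta)=-5\log\{8k+y_i/f(x_i-\theta)\},\qquad
F_\theta\propto\sum_ie^{\ell_i(\theta)+\xi_i}\delta_{x_i}.$$
Each $\ell_i$ is $5$-Lipschitz in each coordinate. By stationarity of the marked process, $F_\theta$ has the same law as the translate of $F_0$ by $\theta$.

Divide the indices into consecutive blocks $I_0,I_1,\dots$ of sizes $n_l=8k2^l$. Put $t_l=16^{-l}$ and $p_i=t_l/n_l$ for $i\in I_l$. Then $p_i$ is comparable to $(8k)^4(8k+i)^{-5}$. Also $\sum_ip_i=16/15$ and $\sum_ip_i^2\le C/k$.

Define
$$R_0=\sup_i\max\Big\{\frac{1+\tau_i}{1+i},\frac{1+i}{1+\tau_i}\Big\},\qquad
Z_0=\sup_{|v|=1}\sum_ip_i|v^\top x_i|.$$
Chernoff bounds for $\tau_i$ show that all moments of $R_0$ are finite. Symmetrization and contraction give
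$$\mathbb EZ_0^2\le C\Big(1+k\sum_ip_i^2\Big)\le C.$$

Call a distribution *nearby* if it is proportional to $\sum_ie^{\ell_i(0)+v_i}\delta_{x_i}$ with all $|v_i|\le7$. With $R=CR_0^{10}$, every nearby distribution gives $x_i$ mass at most $Rp_i$ and has $\mu_1\le RZ_0$. Since $R_0$ and $Z_0$ are independent,
$$Y:=R(1+RZ_0)^2\quad\text{satisfies}\quad\mathbb EY\le C.$$

The *head* consists of the finitely many blocks with $t_l\ge t_*$. The other indices form the *tail*, on which $\sum p_i\le2t_*$. From now on let $\theta\in[-1/k,1/k]^k$. Define $F'_\theta$ like $F_\theta$, but with $\ell_i(0)$ in place of $\ell_i(\theta)$ on the tail.

The log-weights of $F_\theta$ and $F'_\theta$ differ only on the tail, and by at most five. Split this change into $\lceil5/\rho\rceil$ equal parts. Each part starts at a nearby distribution and satisfies (6.7) with constant $2R$. Therefore
$$|T^*(F_\theta)-T^*(F'_\theta)|\le CY\omega/\rho.\tag{6.11}$$
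The same argument on all indices, with constant $1/t_*$ in (6.7), bounds $|T^*(F_\theta)-T^*(F_0)|$ by the integrable variable $CY\omega/(\rho t_*)$.

Two random vectors with the same law and an integrable difference have mean difference zero, as coordinatewise truncation shows. Equivariance thus gives
$$\mathbb E[T^*(F_\theta)-T^*(F_0)]=\theta.$$
Put $U(\theta)=\mathbb E[T^*(F'_\theta)-T^*(F_0)]$. By (6.10) and (6.11),
$$|U(\theta)-\theta|\le\frac{C\omega}{\sqrt k\,\kappa}.\tag{6.12}$$

**Step 6. The response to the head.** Condition on the unmarked process and the tail marks. For a vector $\ell=(\ell_i)_{i\in\mathrm{head}}$, consider the distribution with log-weights $\ell_i+\xi_i$ on the head and $\ell_i(0)+\xi_i$ on the tail. Let $\Phi(\ell)$ be the conditional expectation of $T^*$ at this distribution.

By repeated use of (6.8), $T^*$ is locally bounded as a function of the head log-weights. Since $q$ is continuously differentiable on $\mathbb R$, so is $\Phi$. For every $j\ge0$,
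$$2^{-j}\partial_i\Phi=\mathbb E[T^*\sigma(\zeta_{ij})],\tag{6.13}$$
where the expectation is over the head marks. We evaluate these derivatives at $\ell(\theta)$.

Fix a head block $I_l$. Take the numbers $r(jt_l/n_l)$, $1\le j\le n_l$, and round each positive one down to a power of $1/2$. Assign the resulting numbers to $I_l$ in any order, and call them $h_i$. Since $r$ is nonincreasing,
$$\sum_{i\in I_l:\,h_i>x}p_i\le\mathrm{Leb}(r>x).$$

For each $i$ with $h_i=2^{-j_i}>0$, single out $\zeta_{ij_i}$ and condition on all other variables $\zeta$. Setting the singled-out variables to zero gives a nearby distribution. Restoring them is a reweighting that satisfies (6.7). Thus $T^*$ stays within $CY\omega$ of a vector that does not depend on these variables.

Their scores are centered and orthogonal. Bessel's inequality, followed by Jensen's inequality and (6.13), gives
$$\sum_{i\in I_l}h_i^2|\partial_i\Phi|^2\le CY^2\omega^2.\tag{6.14}$$
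On the other hand, (6.9) and (6.10) give
$$\frac1{n_l}\sum_{i\in I_l}h_i^2
\ge\frac1{4t_l}\int_{t_l/n_l}^{t_l}\min(r,\rho)^2
\ge\frac14\Big(\frac{\kappa^24^l}{4}-\frac{\rho^2}{n_l}\Big)
\ge\frac{\kappa^24^l}{32}.$$
Average (6.14) over all assignments and apply the Cauchy–Schwarz inequality. This yields
$$\sum_{i\in I_l}|\partial_i\Phi|\le C\sqrt k\,2^{-l/2}\,Y\omega/\kappa.$$
We sum over the head blocks and use $|\nabla\ell_i|\le5\sqrt k$. For almost every $\theta$,
$$\operatorname{div}_\theta\Phi(\ell(\theta))\le CkY\omega/\kappa,\tag{6.15}$$
where the divergence uses the first $k$ coordinates of $\Phi$.

**Step 7. Conclusion.** Independently of everything else, let $\zeta_1,\dots,\zeta_k$ be independent with density $q$. Put
$$\theta=(\zeta_1,\dots,\zeta_k)/k,\qquad V=k(\sigma(\zeta_1),\dots,\sigma(\zeta_k)).$$
Then $\mathbb EV=0$ and $\mathbb E|V|\le\pi k^{3/2}$. Integration by parts gives $\mathbb E\langle W(\theta),V\rangle=\mathbb E\operatorname{div}W(\theta)$ for every Lipschitz vector field $W$.

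Apply this identity conditionally to $\Phi(\ell(\theta))$. By (6.15) and the integrable bounds of Step 5,
$$\mathbb E\langle U(\theta),V\rangle\le Ck\omega/\kappa.$$
Together with (6.12), this gives
$$k=\mathbb E\langle\theta,V\rangle
\le\mathbb E\langle U(\theta),V\rangle+\frac{C\omega}{\sqrt k\,\kappa}\,\mathbb E|V|
\le\frac{Ck\omega}{\kappa}.$$
Hence $\omega\ge c\kappa\ge c\Delta_d(P,Q)$. $\square$

### Proof of Theorem 4.1

Let $G\in\mathcal P(F^\circ)$, and let $\mathcal E$ be the set of frames with $e(G;E)\le(1-\lambda)/2-2\eta$.

We first show that $e(F^\circ;E)\le\frac12-\eta$ for $E\in\mathcal E$. If $F^\circ(A)>\frac12-\eta$, the function
$$\phi=1_A+\frac{2\eta}{1+2\eta}1_{A^c}$$
has $F^\circ$-expectation at least $1/2$. The definition of $\lambda$ then gives $G(A)>(1-\lambda)/2-2\eta$. So $A$ is not among the sets defining the defect in $E$.

On the event $D(G_n,G)\le\eta$, every accepted frame belongs to $\mathcal E$. If $\mathcal E$ is empty, then $\mathcal R_n=\mathbb R^d$ on this event, and (V) proves coverage.

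Otherwise choose $(z_1,S_1,L_1)\in\mathcal E$ with $L_1$ at most twice the infimum of $L$ over $\mathcal E$. By Theorem 3.1, with probability at least $1-\alpha$ we have $D(G_n,G)\le\eta$ and
$$\|T(F^\circ)-T(G_n)\|_{S_1}\le CL_1^2(\Lambda_d+\varepsilon_n).$$
For every $(z,S,L)\in\mathcal E$, Lemma 6.1 gives $S_1\le L^2S$, and hence $\|\cdot\|_S\le L\|\cdot\|_{S_1}$. Since $L_1\le2L$, all constraints in (4.1) hold at $T(F^\circ)$. This proves (i).

The frame in (ii) is accepted whenever $D(G_n,G)\le\eta$. Thus (ii) follows from (V). $\square$

### Proof of Theorem 4.2

Take $Q\in\mathcal P(P)$, and let $F,G$ be supplied by Theorem 3.2. By monotonicity, $G\in\mathcal P(F)\cap\mathcal P(G)$. Under $G$, with probability at least $1-3\alpha>0$, the region contains both $T'(F)$ and $T'(G)$ and has diameter at most $w$. Taking the supremum over $(P,Q)$ gives $w\ge c\Lambda_d$.

Next let $G=N(\theta,I)$, so that $T'(G)=\theta+T'(N(0,I))$. These laws have frames $(\theta,\beta^2I,L_0)$ of defect at most $\eta$, for some $\beta=\beta(\eta)$. With probability at least $1-2\alpha\ge1/2$, a fixed translate of $\mathcal R'_n$ contains $\theta$ and has Euclidean diameter at most $\beta w$.

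Give $\theta$ the prior $N(0,I)$. Its posterior is normal with covariance $I/(n+1)$. Among balls of a given radius, the one centered at the posterior mean has the largest posterior probability. Therefore
$$\tfrac12\le\mathbb P\{\chi_d^2\le(n+1)\beta^2w^2\}.$$
This gives $w\ge c\sqrt{d/n}$ and completes the proof. $\square$

### Proof of Theorem 5.1

The level in (i) follows from Theorem 4.1. With probability tending to one, the given frame is accepted. Theorem 3.1 gives $T(G_n)\to T(G)$ in probability and
$$\|T(G)-T(F^\circ)\|_S\le CL^2\widetilde\Lambda_d.$$
The assertion about power now follows from (4.1).

For (ii), suppose first that $\Lambda_d\ge\widetilde\Lambda_d$. Theorem 3.2 gives $G\in\mathcal P(F)$ with $\|T'(F)-T'(G)\|_S\ge c\Lambda_d$. Translate the pair so that $T'(F)=\theta_0$, and put $F^\circ=G$.

If $\widetilde\Lambda_d>\Lambda_d$, apply Theorem 3.2 to $\widetilde{\mathcal P}$ instead. Translate the pair so that $T'(G)=\theta_0$, and put $F^\circ=F$.

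In both cases $G\in\widetilde{\mathcal P}(F^\circ)$, and $G$ also belongs to the design neighborhood of a null distribution. The rejection probability at $G$ is therefore at most $\alpha$. $\square$
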